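# Jump Inequalities and Norm Convergence for Gradient-Projection Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For a solvable convex problem with $L$-Lipschitz gradient in a real Hilbert space, the gradient-projection algorithm and its Nesterov acceleration converge weakly, but in general not in norm. We bound how much their iterates can oscillate. Take steps at most $1/L$, with a constant step and the classical momentum in the accelerated case, and let $R$ be the initial distance to the solution set. Then every linear functional of norm one makes at most $22R^2/\varepsilon^2$ jumps of size $\varepsilon$ along the whole sequence, in any dimension. An extension to bounded linear operators is sharp up to an absolute constant in infinite dimension. In $\mathbb R^d$ there are at most $36dR^2/\varepsilon^2$ jumps in norm. For $\varepsilon\le R/7$ and $d\gtrsim\log^3(R/\varepsilon)$, this is optimal up to a factor $O(\log^3(R/\varepsilon))$. We also prove that each method, with prescribed nonsummable steps, converges in norm for all such objectives exactly when the constraint set is boundedly compact. This determines on which sets the anchor term of Enyi and Soh is needed.**

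***Index Terms*** **—Constrained convex minimization, Gradient-projection algorithm, Jump inequality, Nesterov acceleration, Strong convergence.**

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $L>0$ is fixed.

*Definition 1.1* A *system of $N$ increments* of a sequence $(x_n)$ is a family $v_i=x_{n_i}-x_{m_i}$, $1\le i\le N$, with
$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N.$$
The *number of $\varepsilon$-jumps* $J_\varepsilon(x_n)$ is the supremum of $N$ over systems with all $\|v_i\|\ge\varepsilon$. The *$r$-variation* $V_r(x_n)$ is the supremum of $(\sum_i\|v_i\|^r)^{1/r}$ over all systems.

A sequence converges in norm exactly when $J_\varepsilon<\infty$ for every $\varepsilon>0$.

*Definition 1.2* For a bounded linear operator $A$ from $H$ to a Hilbert space, $\|A\|_{(N)}$ is the supremum of $(\sum_i\|Ae_i\|^2)^{1/2}$ over orthonormal families of at most $N$ vectors. It is at most the Hilbert–Schmidt norm $\|A\|_{HS}$.

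*Definition 1.3* The set $C$ is *boundedly compact* if its closed bounded subsets are compact. We write $\omega(C,\varepsilon)$ for the supremum of the number of mutually orthogonal vectors of length $\varepsilon$ in $C-C$.

Consider the problem
$$\text{minimize }\{f(x):x\in C\}.\tag{1}$$
Let $\mathcal F$ be the class of convex differentiable $f:H\to\mathbb R$ with $L$-Lipschitz gradient for which (1) has a nonempty solution set $S$. Denote the optimal value by $f^*$, and put $T_\lambda=P_C(I-\lambda\nabla f)$.

We study three schemes started at $x_0\in C$. Their parameters are prescribed independently of $f$, and $\theta\in(0,1]$ is a constant.

The *relaxed gradient-projection algorithm* is
$$x_{n+1}=(1-\beta_n)x_n+\beta_nT_{\lambda_n}x_n,\tag{G}$$
where $0<\beta_n\le1$, $0<\lambda_n\le(2-\theta)/L$ and $\sum\beta_n\lambda_n=\infty$.

*Nesterov's acceleration*, in the form known as FISTA [3], is
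$$y_1=x_0,\qquad x_n=T_\lambda y_n,\qquad y_{n+1}=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\tag{N}$$
where $0<\lambda\le1/L$, $t_1=1$, $t_n\ge1$, $t_{n+1}^2-t_{n+1}\le t_n^2$ and $\theta(t_1+\dots+t_n)\le t_n^2$. The classical rule $t_{n+1}^2-t_{n+1}=t_n^2$ allows $\theta=1$. The rule $t_n=(n+a-1)/a$ with $a\ge2$, studied in [7], allows $\theta=1/a$.

The *anchored scheme* of Enyi and Soh [10] is
$$x_{n+1}=(1-\beta_n)x_n+\beta_nT_{\lambda_n}x_n+\alpha_n(u-x_n),\tag{A}$$
where $u\in C$. We take $\beta_n,\lambda_n$ as in (G) and $0\le\alpha_n\le1-\beta_n$, which keeps the iterates in $C$.

*Definition 1.4* A number $R$ is *admissible* if $\operatorname{dist}(x_0,S)\le R$ and, in the case of (G), also $(1-\beta_n)(f(x_0)-f^*)\le LR^2/2$ for all $n$.

The second requirement is void when $\beta_n\equiv1$. It follows from the first when $\nabla f$ vanishes on $S$.

Building on Hundal's example [12], Xu [20] showed that gradient projection can fail to converge in norm. Enyi and Soh [10] restore norm convergence by the anchor in (A), with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Further counterexamples appear in [2] and, for (N), in [21]. They concern particular constraint sets. Convergence of the iterates of (N) under the classical rule was proved only in 2025, by Jang and Ryu [13] and by Boţ, Fadili and Nguyen [5]; in infinite dimension it is weak convergence.

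The iterates have no rate of convergence that is uniform in $f$, even on the line. The natural substitute, familiar from martingale and ergodic theory [14], is a bound on the number of jumps. In $\mathbb R^d$, gradient-projection sequences with $\beta_n\equiv1$ and short steps are self-contracted [4], and so have finite length [8, 16]. This gives $J_\varepsilon\le c_dR/\varepsilon$, but the known constants $c_d$ grow at least exponentially in $d$; see [11]. The quantitative theory of Fejér monotone sequences [15] depends on covering numbers, which are also exponential in $d$. For (N) with the classical rule, we know of no earlier uniform bound on $J_\varepsilon$, even in the plane.

Motivated by these works, we ask how much the unanchored iterates can oscillate, and on which sets an anchor is needed. Theorem 3.1 gives dimension-free jump inequalities for (G) and (N), and Theorem 3.3 gives lower bounds. Theorem 3.4 characterizes the sets that force norm convergence. Theorem 4.1 gives a jump bound that is linear in $d$.

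The averaged-mapping approach of [10, 20] cannot yield such bounds. The average of the identity and a plane rotation through a small angle $\vartheta$ is firmly nonexpansive, yet its orbit from a unit vector has of order $1/\vartheta$ jumps of size $1/2$.

## II. PRELIMINARIES

The first two lemmas adapt standard estimates; compare [1, 3, 7].

*Lemma 2.1* *Let $f\in\mathcal F$, $0<\lambda\le(2-\theta)/L$, $x\in H$ and $y=T_\lambda x$. For $z\in C$ and $p\in S$,*
$$2\lambda(f(y)-f(z))\le\|x-z\|^2-\|y-z\|^2+(\lambda L-1)\|x-y\|^2,\tag{2}$$
$$\|y-p\|^2\le\|x-p\|^2-\tfrac\theta2\|x-y\|^2.\tag{3}$$
*If $\nabla f(p)=0$, then also*
$$\|y-p\|^2\le\|x-p\|^2-\theta\lambda(f(x)-f^*).\tag{4}$$

*Proof.* Smoothness and convexity give $f(y)-f(z)\le\langle\nabla f(x),y-z\rangle+\frac L2\|x-y\|^2$. The projection gives $\lambda\langle\nabla f(x),y-z\rangle\le\langle x-y,y-z\rangle$. These imply (2).

Put $g=\nabla f(x)-\nabla f(p)$. The Baillon–Haddad theorem [1] states that $\|g\|^2\le L\langle g,x-p\rangle$. Since $P_C$ is firmly nonexpansive and $T_\lambda p=p$,
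$$\|y-p\|^2\le\|x-p-\lambda g\|^2-\|x-y-\lambda g\|^2.$$
Expanding and using $\langle g,x-y\rangle\le\|g\|^2/L+\frac L4\|x-y\|^2$ gives (3). Dropping the last square gives $\|y-p\|^2\le\|x-p\|^2-\theta\lambda\langle g,x-p\rangle$, and (4) follows by convexity. ∎

For (N), set $\phi=2\lambda(f-f^*)$, $t_0=0$, $w_0=x_0$, and
$$w_n=x_{n-1}+t_n(x_n-x_{n-1})\quad(n\ge1),\qquad E_n(z)=t_n^2\phi(x_n)+\|w_n-z\|^2.$$

*Lemma 2.2* *For (N), $f\in\mathcal F$, $z\in C$ and $n\ge1$,*
$$E_n(z)\le E_{n-1}(z)+t_n\phi(z).\tag{5}$$
*If moreover $f\ge0$, $f^*=0$ and $\sqrt f$ is convex, then*
$$\liminf_{n\to\infty}\big(t_n^2\phi(x_n)+\|w_n-x_n\|^2\big)=0.$$

*Proof.* We have
$$x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}w_n,\qquad y_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}w_{n-1}.\tag{6}$$
Apply (2) at $y_n$ with comparison point $\zeta=(1-t_n^{-1})x_{n-1}+t_n^{-1}z$. This gives
$$E_n(z)\le t_n^2\phi(\zeta)+\|w_{n-1}-z\|^2.$$
Convexity and $t_n^2-t_n\le t_{n-1}^2$ now give (5).

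Under the extra hypotheses, take $z\in S$. Then $t_n^2\phi(\zeta)\le(t_n-1)^2\phi(x_{n-1})$. The conditions on $(t_n)$ imply $t_{n+1}\le t_n+\frac23$, so $(t_{n+1}-1)^2\le t_n^2-t_n/3$. Hence $E_{n+1}(z)\le E_n(z)-t_n\phi(x_n)/3$, and $\sum t_n\phi(x_n)<\infty$.

Put $b_n=\|x_n-x_{n-1}\|^2$ and $G_n=t_n^2(\phi(x_n)+b_n)$. Applying (2) at $y_{n+1}$ with comparison point $x_n$ gives
$$G_{n+1}\le t_{n+1}^2\phi(x_n)+(t_n-1)^2b_n\le G_n+2t_n\phi(x_n)-t_nb_n.$$
Thus $\sum t_nb_n<\infty$, and so $\sum G_n/t_n<\infty$. Since $t_n\le n$, we get $\liminf G_n=0$. Finally, $\|w_n-x_n\|^2\le t_n^2b_n$. ∎

The next lemma makes the algorithms follow a prescribed curve inside $C$. For gradient flows in Euclidean space, a related realization theorem is in [9]. The last step of the proof is modelled on Moreau's catching-up estimate [17].

*Lemma 2.3* *Consider (G), (N), or (A) with $\sum\alpha_n<\infty$. Put $q=x_0$ for (G) and (N), and $q=u+\prod_n(1-\alpha_n)\,(x_0-u)$ for (A). Let $\gamma:[0,\infty)\to C$ be a bounded curve, piecewise $C^1$ on compact intervals, with $\gamma(0)=q$. Assume that for an integrable function $\delta\ge0$,*
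$$\langle\gamma'(s),\gamma(s')-\gamma(s)\rangle\ge-\delta(s)\quad\text{for almost all }s\text{ and all }s'\ge s.\tag{7}$$
*Let $\eta>0$ and $0=\tau_0<\tau_1<\cdots\to\infty$. Then there are $f\in\mathcal F$ and indices $k_0<k_1<\cdots$ such that*
$$\|x_{k_i}-\gamma(\tau_i)\|\le\Big(2\int_0^\infty\delta\Big)^{1/2}+\eta\quad\text{for all }i.$$
*One can take*
$$f=\frac12\sum_{j\ge1}\mu_j\operatorname{dist}^2(\cdot,K_j),\qquad\mu_j>0,\quad\sum_{j\ge1}\mu_j\le L,\tag{8}$$
*where $K_1\supset K_2\supset\cdots$ are closed convex hulls of tails of $\gamma$.*

*Proof.* *Step 1: the sets.* Fix $\kappa>0$. Refine $(\tau_i)$ to a partition $0=s_0<s_1<\cdots\to\infty$ such that the lengths $h_j$ of $\gamma$ on $[s_{j-1},s_j]$ satisfy $\sum h_j^2\le\kappa$. Put
$$q_j=\gamma(s_j),\qquad K_j=\overline{\operatorname{conv}}\,\gamma([s_j,\infty)),\qquad\delta_j=2\int_{s_{j-1}}^{s_j}\delta.$$
Every point of $K_{j-1}$ is within $h_j$ of $K_j$. Also,
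$$\|q_j-z\|^2-\|q_{j-1}-z\|^2\le\delta_j\qquad(z\in K_j).\tag{9}$$
Indeed, (9) holds on the tail of $\gamma$ by integrating (7), and its left side is continuous and affine in $z$.

By weak compactness, $\bigcap K_j\ne\emptyset$. Hence every function (8) belongs to $\mathcal F$ and has $f^*=0$. Let $D$ be the diameter of $K_0\cup\{u\}$. For (G) and (N), set $u=x_0$ and $\alpha_n=0$.

*Step 2: finite sums.* For (G) and (A), put $w_n=x_n$ and $\pi_n=0$. For (N), put $\pi_n=t_n\sqrt{\phi(x_n)}$. In all cases let $\mathcal E_n(z)=(\pi_n^2+\|w_n-z\|^2)^{1/2}$. Say that the run is *$\epsilon$-close to $p$ at time $n$* if
$$\|x_n-p\|+\|w_n-p\|+\pi_n<\epsilon.$$
In that case $|\mathcal E_n(z)-\|p-z\||<\epsilon$ for every $z$.

Let $f_j$ be the sum of the first $j\ge1$ terms of (8). Its solution set is $K_j$, its square root is convex, and $f_j\ge\frac{\mu_j}2\operatorname{dist}^2(\cdot,K_j)$. The run with objective $f_j$ has two properties:

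(i) $\mathcal E_{n+1}(z)\le\mathcal E_n(z)+D\alpha_n$ for $z\in K_j$.

(ii) For each $\epsilon>0$, there are arbitrarily late times at which the run is $\epsilon$-close to some point of $K_j$.

For (N), both follow from Lemma 2.2. For (G) and (A), $x_{n+1}$ is a convex combination of $x_n$, $T_{\lambda_n}x_n$ and $u$. So (4) gives (i), and also
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\alpha_nD^2-\theta\beta_n\lambda_nf_j(x_n).$$
Hence $\liminf f_j(x_n)=0$, which gives (ii).

*Step 3: the weights.* With objective $f_0=0$, the run converges to $p_0:=q$. Choose $n_0$ at which it is $\kappa$-close to $p_0$ and $\sum_{n\ge n_0}\alpha_n\le\kappa$. Put $\mu_0=L$.

Suppose that, for every $i<j$, the run with objective $f_{j-1}$ is $\kappa2^{-i}$-close to $p_i\in K_i$ at time $n_i$. These are finitely many strict inequalities involving finitely many iterates. The remaining terms of (8) and their gradients are $O(\sum_{i\ge j}\mu_i)$ on bounded sets. So there is $\sigma_j>0$ such that the inequalities persist for all nonnegative remaining weights with $\sum_{i\ge j}\mu_i\le\sigma_j$.

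Set $\mu_j=\frac12\min\{\sigma_j,\mu_{j-1}\}$. By (ii), the run with objective $f_j$ is $\kappa2^{-j}$-close to some $p_j\in K_j$ at some time $n_j>n_{j-1}$. Applying (i) to this run gives
$$\|p_j-z\|\le\|p_{j-1}-z\|+\epsilon_j\quad(z\in K_j),\qquad\epsilon_j=3\kappa2^{-j}+D\sum_{n_{j-1}\le n<n_j}\alpha_n.\tag{10}$$
This completes the induction. We have $\sum_{j\ge1}\mu_j\le L$ and $\sum_{i\ge j}\mu_i\le\sigma_j$. Therefore the run with the full objective (8) satisfies $\|x_{n_j}-p_j\|<\kappa$ for every $j$.

*Step 4: comparison with the curve.* Taking $z=P_{K_j}p_{j-1}$ in (10) gives $\|p_j-p_{j-1}\|\le2h_j+\epsilon_j$. Put $a_j=\|p_j-q_j\|^2$. Using (10) with $z=q_j$ and (9) with $z=p_j$, we obtain
$$\begin{aligned}2a_j&\le\|p_{j-1}-q_j\|^2+2D\epsilon_j+\|q_{j-1}-p_j\|^2+\delta_j\\&=a_j+a_{j-1}+2\langle p_j-p_{j-1},q_j-q_{j-1}\rangle+2D\epsilon_j+\delta_j.\end{aligned}$$
Thus $a_j\le a_{j-1}+4h_j^2+4D\epsilon_j+\delta_j$. Since $a_0=0$,
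$$a_j\le2\int_0^\infty\delta+4\kappa+4D(3+D)\kappa.$$
A small enough $\kappa$ gives the conclusion. ∎

Call a piecewise $C^1$ curve $\xi$ from a compact interval to the unit sphere a *spiral* if
$$\langle\xi(s),\xi(s')\rangle\ge0\quad\text{and}\quad\langle\xi'(s),\xi(s')\rangle\ge0\qquad(s\le s'),$$
the second wherever $\xi'(s)$ exists. A single unit vector also counts as a spiral. Joining orthonormal vectors by quarter circles is Hundal's idea [12]. Part (b) below samples at random the frequencies of a von Neumann–Schoenberg screw line [18], in the spirit of [19].

*Lemma 2.4*

*(a) Finitely many spirals in mutually orthogonal subspaces, joined end to start by quarter circles, form a spiral.*

*(b) There is an absolute constant $c_0$ such that, for each integer $n\ge1$, some spiral $\xi$ defined on $[0,1]$, in dimension at most $c_0\log^3(7n)$, satisfies $\|\xi(\frac in)-\xi(\frac{i-1}n)\|\ge1/(6\sqrt n)$ for $1\le i\le n$.*

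*(c) Let $\xi$ be a spiral and $\rho>0$, with $\rho\xi\subset C$ and $0\in C$. Start (G) or (N) at the initial point of $\rho\xi$. List finitely many successive points of $\rho\xi$, followed by $0$. For each $\eta>0$ there is $f\in\mathcal F$ for which $R=\rho$ is admissible and the iterates pass, in order, within $\eta$ of these points.*

*Proof.* (a) In the $i$-th subspace, the component of any point of the joined curve is a nonnegative multiple of a point of the $i$-th spiral. This gives the first inequality. For points after that spiral, the component is a nonnegative multiple of its end point. This gives the second inequality along each original spiral.

On a joining arc $b\cos s+a\sin s$, the tangent is $-b\sin s+a\cos s$. Its inner product with a later point of the same arc is $\sin(s'-s)\ge0$. All points after the arc are orthogonal to $b$ and have nonnegative inner product with $a$.

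(b) Put $W=7n$, $\ell=\log W$ and $k=\lceil1000\ell^3\rceil$. Draw $\nu_1,\dots,\nu_k$ independently with density $1/(\ell\nu)$ on $[1,W]$. Set
$$\psi(s)=\frac\ell k\sum_j\sin(\nu_js),\qquad m=\frac\ell k\sum_j\nu_j^{-1}.$$
Then $\mathbb Em<1$ and $\mathbb E\psi(s)=\operatorname{Si}(Ws)-\operatorname{Si}(s)$. The sine integral satisfies $0\le\operatorname{Si}(a)\le\min\{a,2\}$ for $a\ge0$, and $\operatorname{Si}(a)\ge\operatorname{Si}(2\pi)>1.4$ for $a\ge\pi$. Hence $\mathbb E\psi\le2$ on $[0,1]$ and $\mathbb E\psi\ge0.4$ on $[\pi/W,1]$.

Both $\psi$ and $\mathbb E\psi$ are $\ell W$-Lipschitz. Take a grid in $[0,1]$ of mesh at most $1/(10\ell W)$, with at most $11W^2$ points. At each grid point, Hoeffding's inequality gives
$$\mathbb P(|\psi-\mathbb E\psi|>0.1)\le2e^{-k/(200\ell^2)}\le2W^{-5}.$$
Also $\mathbb P(m>3)\le1/3$. So some choice of frequencies has $m\le3$ and $|\psi-\mathbb E\psi|\le0.3$ on $[0,1]$. On $[0,\pi/W]$ every sine is nonnegative. Thus $0\le\psi\le3$ on $[0,1]$, and $\psi\ge0.1$ on $[\pi/W,1]$.

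Define
$$\xi(s)=\frac1{\sqrt3}\Big(\sqrt{3-m},\ \big(\sqrt{\ell/(k\nu_j)}\,(\cos\nu_js,\ \sin\nu_js)\big)_{j\le k}\Big)\in\mathbb R^{2k+1}.$$
For $0\le s\le s'\le1$,
$$\langle\xi(s),\xi(s')\rangle=1-\frac13\int_0^{s'-s}\psi.$$
This is nonnegative and nondecreasing in $s$, so $\xi$ is a spiral. Its squared increment over a time $1/n$ is
$$\frac23\int_0^{1/n}\psi\ge\frac{1-\pi/7}{15n}\ge\frac1{36n}.$$

(c) Follow $\rho\xi$, then move radially to $0$ and stay there. Since $\langle\xi',\xi\rangle=0$, this curve satisfies (7) with $\delta=0$. Apply Lemma 2.3. The origin lies in every $K_j$, so it minimizes $f$ on $H$, and $R=\rho$ is admissible. ∎

## III. MAIN RESULTS

The first theorem says that increments over disjoint time intervals are nearly orthogonal on average, however long the intervals are.

*Theorem 3.1* *Let $f\in\mathcal F$, let $(x_n)$ be generated by (G) or (N), and let $R$ be admissible. Let $v_1,\dots,v_N$ be any system of increments.*

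*(a) We have*
$$\sum_{i,j=1}^N|\langle v_i,v_j\rangle|\le\frac{22NR^2}\theta,\qquad\sum_{i=1}^N|\langle v_i,e\rangle|\le R\sqrt{\frac{22N}\theta}\quad(\|e\|=1).$$

*(b) For every bounded linear operator $A$ from $H$ to a Hilbert space,*
$$\sum_{i=1}^N\|Av_i\|\le6R\sqrt{N/\theta}\;\|A\|_{(N)}.$$

*(c) If $R>0$, then for every $\varepsilon>0$,*
$$J_\varepsilon(x_n)\le\frac{120R^2}{\theta\varepsilon^2}\,\omega(C,\varepsilon/2).$$

*Proof.* Put $p=P_Sx_0$. We first show that, for every $k$,
$$\|x_k-p\|\le R,\qquad2\sum_{n<k}|\langle x_{n+1}-x_n,x_k-p\rangle|\le\frac{9R^2}\theta.\tag{11}$$
The reason is that, up to time $k$, the point $x_k$ behaves almost like a minimizer. We use the elementary bound
$$\sum_{n<k}|a_{n+1}-a_n|\le a_0+2\sum_{n<k}(a_{n+1}-a_n)_+\qquad(a_n\ge0),\tag{12}$$
and call its left side the variation of $(a_n)$ on $[0,k]$.

*Case 1: scheme (G).* Put $y_n=T_{\lambda_n}x_n$ and $r_n=\|x_n-y_n\|$. By (3), $\|x_n-p\|$ is nonincreasing and $\sum\beta_nr_n^2\le2R^2/\theta$. By (2) with $z=x_n$ and convexity,
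$$f(x_{n+1})\le(1-\beta_n)f(x_n)+\beta_nf(y_n)\le f(x_n).$$
Therefore, for $n<k$,
$$\beta_n(f(x_k)-f(y_n))\le\beta_n(1-\beta_n)(f(x_n)-f(y_n))\le(1-\beta_n)(f(x_n)-f(x_{n+1})).$$
Now (2) with $z=x_k$ gives
$$\|x_{n+1}-x_k\|^2-\|x_n-x_k\|^2\le(1-\theta)\beta_nr_n^2+2\lambda_n(1-\beta_n)(f(x_n)-f(x_{n+1})).$$
The right sides are nonnegative. By admissibility, their sum is at most $2(1-\theta)R^2/\theta+2R^2=2R^2/\theta$.

By (12), the variation of $\|x_n-x_k\|^2$ on $[0,k]$ is at most $4R^2+4R^2/\theta$. That of $\|x_n-p\|^2$ is at most $R^2$. Since
$$\|x_n-p\|^2-\|x_n-x_k\|^2=2\langle x_n,x_k-p\rangle+\text{const},\tag{13}$$
we obtain (11).

*Case 2: scheme (N).* We subtract two energies, as in [5, 13], but centre one of them at $x_k$ in place of a minimizer.

By (5), $E_n(p)$ is nonincreasing and at most $R^2$. Thus $\|w_n-p\|\le R$, and (6) gives $\|x_n-p\|\le R$. Again by (5), the positive increments of $E_n(x_k)$ on $[0,k]$ sum to at most
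$$(t_1+\dots+t_k)\phi(x_k)\le t_k^2\phi(x_k)/\theta\le R^2/\theta.$$
So the variation of $E_n(x_k)$ on $[0,k]$ is at most $4R^2+2R^2/\theta$.

Put $a_n=2\langle x_n,x_k-p\rangle$ and $b_n=2\langle w_n,x_k-p\rangle$. Up to a constant, $b_n=E_n(p)-E_n(x_k)$. Hence $(b_n)$ has variation at most $7R^2/\theta$ on $[0,k]$. By (6), $a_n$ lies between $a_{n-1}$ and $b_n$, so
$$|a_n-a_{n-1}|+|b_n-a_n|=|b_n-a_{n-1}|\le|b_n-b_{n-1}|+|b_{n-1}-a_{n-1}|.$$
Summing and using $a_0=b_0$ shows that the variation of $(a_n)$ is at most that of $(b_n)$. This proves (11).

*Proof of (a).* Write $v_j=(x_{n_j}-p)-(x_{m_j}-p)$. The intervals $[m_i,n_i]$ with $i<j$ do not overlap and lie in $[0,m_j]$. Applying (11) with $k=m_j$ and with $k=n_j$ gives
$$\sum_{i<j}|\langle v_i,v_j\rangle|\le9R^2/\theta.$$
Together with $\|v_j\|^2\le4R^2$, this gives the first inequality. For suitable signs,
$$\sum_i|\langle v_i,e\rangle|=\Big\langle\sum_i\pm v_i,e\Big\rangle\le\Big(\sum_{i,j}|\langle v_i,v_j\rangle|\Big)^{1/2},$$
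which gives the second.

*Proof of (b).* We use the classical Gaussian proof that Hilbert–Schmidt operators are absolutely summing. Let $A_0$ be the restriction of $A$ to $\operatorname{span}\{v_i\}$, so that $\|A_0\|_{HS}\le\|A\|_{(N)}$. Let $g$ be a standard Gaussian vector in the range of $A_0$. By (a),
$$\sum_i\|Av_i\|=\sqrt{\frac\pi2}\,\mathbb E\sum_i|\langle v_i,A_0^*g\rangle|\le R\sqrt{\frac{11\pi N}\theta}\;\mathbb E\|A_0^*g\|.$$
Now use $\mathbb E\|A_0^*g\|\le\|A_0\|_{HS}$ and $11\pi<36$.

*Proof of (c).* Suppose that all $\|v_i\|\ge\varepsilon$. Put $e_i=v_i/\|v_i\|$ and $K=22R^2/(\theta\varepsilon^2)$. By (a), $\sum_{i,j}|\langle e_i,e_j\rangle|\le KN$; in particular $K\ge1$.

Select each index independently with probability $\varrho=3/(8K)$. Then discard each selected $i$ for which the sum of $|\langle e_i,e_j\rangle|$ over the other selected $j$ exceeds $3/4$. The expected number of discarded indices is at most $\frac43\varrho^2KN=\varrho N/2$. So some outcome leaves a set $\Lambda$ with $|\Lambda|\ge3N/(16K)$.

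The Gram matrix of $(e_i)_{i\in\Lambda}$ is $G=I-M$, where $M$ has absolute row sums at most $3/4$. By the binomial series, $G^{-1/2}$ has absolute row sums at most $(1-3/4)^{-1/2}=2$. The vectors
$$\tilde e_i=\sum_{j\in\Lambda}(G^{-1/2})_{ij}\,e_j\qquad(i\in\Lambda)$$
are orthonormal. The set $C-C$ is convex, symmetric and contains each $\varepsilon e_j$, so it contains each $\frac\varepsilon2\tilde e_i$. Hence $N\le\frac{16}3K\,\omega(C,\varepsilon/2)$, which gives (c). ∎

*Corollary 3.2* *Under the hypotheses of Theorem 3.1, for every unit vector $e$ and every Hilbert–Schmidt operator $A$,*
$$J_\varepsilon(\langle x_n,e\rangle)\le\frac{22R^2}{\theta\varepsilon^2},\qquad J_\varepsilon(Ax_n)\le\frac{36R^2\|A\|_{HS}^2}{\theta\varepsilon^2}.$$
*In particular, $(x_n)$ converges weakly.*

*Proof.* For $N$ jumps, the corresponding sum in (a) or (b) is at least $N\varepsilon$. Thus every $\langle x_n,e\rangle$ converges, and $(x_n)$ is bounded by (11). ∎

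For (N), this is a quantitative form of the convergence theorem of [5, 13].

*Remark.* Parts (a)–(c) were deduced from (11) alone. A finite sequence is *self-contracted* if $\|x_n-x_k\|$ is nonincreasing in $n\le k$. By (13), such a sequence satisfies (11) with $p$ its last term, $R$ its diameter and $\theta=1$. So the inequalities hold for every bounded self-contracted curve in $C$.

*Theorem 3.3* *Fix the scheme (G) or (N) and its parameters.*

*(a) Let $C=H$, $1\le N\le\dim H$ and $R>0$, and let $A$ be a bounded linear operator from $H$ to a Hilbert space. There are $x_0$ and $f\in\mathcal F$, with $R$ admissible, and a system of $N$ increments such that*
$$\sum_{i=1}^N\|Av_i\|\ge\tfrac12R\sqrt N\,\|A\|_{(N)}.$$

*(b) Let $C=-C$, and let $N$ be an integer with $1\le N\le\omega(C,3\varepsilon)$. There are $x_0\in C$ and $f\in\mathcal F$, with $R=2\varepsilon$ admissible, such that $J_\varepsilon(x_n)\ge N$.*

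*Proof.* (a) Assume $A\neq0$. Choose an $N$-dimensional subspace $E$ with $h:=\|A|_E\|_{HS}\ge\frac34\|A\|_{(N)}$. It has an orthonormal basis $e_1,\dots,e_N$ with all $\|Ae_i\|^2=h^2/N$: choose one such vector by the intermediate value theorem, and repeat in its orthogonal complement. Change signs so that $\langle Ae_i,Ae_{i+1}\rangle\le0$.

Each of the $N$ successive differences of $Re_1,\dots,Re_N,0$ then has an image under $A$ of norm at least $Rh/\sqrt N$. Apply Lemma 2.4(a) and (c) with $\rho=R$ and small $\eta$.

(b) Since $C-C=2C$, there are orthonormal $e_1,\dots,e_N$ with $\frac32\varepsilon e_i\in C$. Put $\rho=3\varepsilon/(2\sqrt2)\in(\varepsilon,2\varepsilon)$. The quarter circles joining successive points $\rho e_i$ lie in $C$. The successive differences of $\rho e_1,\dots,\rho e_N,0$ are longer than $\varepsilon$. Apply Lemma 2.4(a) and (c) again. ∎

*Theorem 3.4* *Fix $x_0,u\in C$ and the parameters of the scheme.*

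*(a) The scheme (G) converges in norm for every $f\in\mathcal F$ if and only if $C$ is boundedly compact. The same holds for (N).*

*(b) Assume $\alpha_n\to0$, $\inf\beta_n>0$ and $\inf\lambda_n>0$. The scheme (A) converges in norm for every $f\in\mathcal F$ if and only if $C$ is boundedly compact or $\sum\alpha_n=\infty$.*

*Proof.* *Necessity.* Suppose that $C$ is not boundedly compact and, for (A), that $\sum\alpha_n<\infty$. Let $q$ be as in Lemma 2.3.

There are $z_k\in C$ converging weakly to some $z\in C$, with $\inf_k\|z_k-z\|>0$. We may assume $z\ne q$, since otherwise we can replace $z_k$ by $(z_k+z_1)/2$. Put
$$\sigma=\|q-z\|,\quad e_0=\frac{q-z}\sigma,\quad e_k=\frac{z_k-z}{\|z_k-z\|},\quad\rho=\tfrac12\min\Big\{\sigma,\inf_k\|z_k-z\|\Big\}.$$
Then $z+2\rho e_k\in C$ for all $k\ge0$, and $e_k\rightharpoonup0$. Given $\kappa\in(0,1)$, keep $e_0$ and pass to a subsequence with $|\langle e_i,e_k\rangle|\le\kappa2^{-k}$ for $i<k$.

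Let $\gamma$ run at unit speed along the segment from $q$ to $z+\rho e_0$, and then along the arcs
$$z+\rho(e_i\cos s+e_{i+1}\sin s),\qquad0\le s\le\pi/2,\quad i=0,1,\dots.$$
By convexity, $\gamma$ lies in $C$.

The arcs lie within $\rho(1+\kappa)$ of $z$, so (7) holds on the initial segment with $\delta=\kappa\rho$. On arc $i$, the two vectors in (7) are combinations of the $e_k$ with $k\ge i$. Their coefficients have absolute sums at most $\sqrt2\rho$ and $2\sqrt2\rho$. If the $e_k$ were orthonormal, their inner product would be nonnegative by Lemma 2.4(a). So (7) holds on arc $i$ with $\delta=4\rho^2\kappa2^{-i-1}$. Altogether,
$$\int_0^\infty\delta\le\kappa(\sigma\rho+2\pi\rho^2).$$

For small $\kappa$, Lemma 2.3 gives $f\in\mathcal F$ whose iterates pass in order within $\rho/4$ of all the points $z+\rho e_i$. Successive points are at least $\rho$ apart, so $(x_n)$ is not Cauchy.

*Sufficiency in (a).* The sequence is bounded, lies in $C$, and converges weakly by Corollary 3.2. Bounded compactness gives norm convergence.

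*Sufficiency in (b).* The case $\sum\alpha_n=\infty$ is essentially the theorem of [10]; we include a short proof. Put $y_n=T_{\lambda_n}x_n$, $r_n=\|x_n-y_n\|$ and $c=\frac\theta2\inf\beta_n$. By (3), for $p\in S$,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|u-p\|^2-cr_n^2.\tag{14}$$
So $(x_n)$ is bounded, and (2) gives $f(y_n)-f^*=O(r_n)$. Consequently, along any subsequence with $r_n\to0$, all weak cluster points of $(x_n)$ lie in $S$.

Suppose that $\sum\alpha_n<\infty$ and $C$ is boundedly compact. By (14), $r_n\to0$ and $\|x_n-p\|$ converges for each $p\in S$. A norm cluster point exists and lies in $S$, so it is the limit.

Suppose that $\sum\alpha_n=\infty$. Take $p=P_Su$ and write
$$x_{n+1}-p=a_n+\alpha_n(u-p),\qquad a_n=(1-\alpha_n-\beta_n)(x_n-p)+\beta_n(y_n-p).$$
By convexity and (3), $\|a_n\|^2\le(1-\alpha_n)\|x_n-p\|^2-cr_n^2$. Expanding the square gives
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n-cr_n^2,$$
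where $b_n=2\langle u-p,x_n-p\rangle+O(\alpha_n+r_n)$ is bounded.

Fix $\eta>0$. We claim that $\alpha_nb_n-cr_n^2\le\eta\alpha_n$ for large $n$. Otherwise $b_n>\eta$ and $r_n\to0$ along a subsequence. Its weak cluster points lie in $S$, so $\limsup b_n\le0$ along it, a contradiction. Since $\sum\alpha_n=\infty$, the claim gives $\limsup\|x_n-p\|^2\le\eta$. Thus $x_n\to P_Su$. ∎

## IV. APPLICATION

### I. DEPENDENCE ON THE DIMENSION

In $\mathbb R^d$ the iterates always converge. The next theorem shows that the number of jumps grows only linearly with $d$. It also shows that $r=2$ separates polynomial from superpolynomial growth of the worst-case $r$-variation.

*Theorem 4.1* *Let $H=\mathbb R^d$, and fix the scheme (G) or (N) and its parameters.*

*(a) For every $C$, every $x_0\in C$, every $f\in\mathcal F$ and every admissible $R$,*
$$J_\varepsilon(x_n)\le\frac{36\,dR^2}{\theta\varepsilon^2},\qquad V_r(x_n)\le c(r,\theta)\,R\,d^{1/r}\quad(r>2).$$

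*(b) Let $C=H$. There is an absolute constant $c$ such that, if $0<\varepsilon\le R/7$ and $d\ge c\log^3(R/\varepsilon)$, then for some $x_0$ and $f\in\mathcal F$ with $R$ admissible,*
$$J_\varepsilon(x_n)\ge\frac{dR^2}{200\,c\,\varepsilon^2\log^3(R/\varepsilon)}.$$

*(c) Let $C=H$. The supremum of $V_r(x_n)/R$ over $x_0$, $f\in\mathcal F$ and admissible $R>0$ is at least $d^{1/r}$ for every $r\ge1$. For $1\le r<2$ and large $d$, it is at least $\exp(c_rd^{1/3})$, where $c_r>0$.*

*Proof.* (a) Take $A=I$ in Corollary 3.2 to get the first bound. Any subfamily of a system of increments is again such a system. So, by Theorem 3.1(b), the $j$-th largest increment of a system has norm at most $6R\sqrt{\min\{j,d\}/(\theta j)}$. Summing the $r$-th powers gives the second bound.

(b) Put $n=\lfloor(R/(7\varepsilon))^2\rfloor\ge R^2/(98\varepsilon^2)$ and $c=8c_0$. The spiral of Lemma 2.4(b) needs at most $c\log^3(R/\varepsilon)$ dimensions. Hence $\mathbb R^d$ contains at least $d/(2c\log^3(R/\varepsilon))$ mutually orthogonal copies of it. After scaling by $R$, each copy has $n$ increments of norm at least $R/(6\sqrt n)>\varepsilon$. Join the copies by Lemma 2.4(a), and apply Lemma 2.4(c) with small $\eta$.

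(c) For the first bound, follow the points $Re_1,\dots,Re_d,0$ with arbitrary accuracy, using Lemma 2.4(a) and (c). For the second, apply (b) with $\varepsilon=R\exp(-(d/c)^{1/3})$. This gives
$$V_r\ge\varepsilon J_\varepsilon^{1/r}\ge\frac R{200}\,(R/\varepsilon)^{2/r-1}.\qquad∎$$

We do not settle the endpoint $r=2$, or the logarithmic gap between (a) and (b).

### II. SPLIT FEASIBILITY PROBLEM

Let $B$ be a bounded linear operator from $H$ to a Hilbert space $H_2$, with $\|B\|^2\le L$, and let $Q\subset H_2$ be closed and convex. The split feasibility problem asks for
$$x\in C\quad\text{with}\quad Bx\in Q.\tag{15}$$
Take $f(x)=\frac12\operatorname{dist}^2(Bx,Q)$, whose gradient is $B^*(I-P_Q)Bx$. Then (G) with $\beta_n\equiv1$ and a constant step is Byrne's CQ algorithm [6], and (N) is its accelerated version.

*Theorem 4.2* *Fix $x_0\in C$, the scheme (G) or (N), and its parameters.*

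*(a) If (15) is consistent with solution set $S$, then for every unit vector $e$,*
$$J_\varepsilon(\langle x_n,e\rangle)\le\frac{22\operatorname{dist}^2(x_0,S)}{\theta\varepsilon^2}.$$

*(b) The iterates converge in norm for all consistent data $(H_2,B,Q)$ with $\|B\|^2\le L$ if and only if $C$ is boundedly compact. If $C$ is not, failure occurs with $B$ a positive multiple of an isometry.*

*Proof.* In the consistent case, $f\in\mathcal F$ and $\nabla f=0$ on $S$. So $R=\operatorname{dist}(x_0,S)$ is admissible. Corollary 3.2 gives (a), and Theorem 3.4 gives sufficiency in (b).

If $C$ is not boundedly compact, the counterexample of Theorem 3.4 has the form (8). Define
$$H_2=\ell^2(H),\qquad Bx=(\sqrt{\mu_j}\,x)_{j\ge1},\qquad Q=\prod_{j\ge1}\sqrt{\mu_j}\,K_j.$$
The sets $K_j$ are uniformly bounded, so $Q$ is a closed convex subset of $H_2$. Also $\|Bx\|^2=(\sum_{j\ge1}\mu_j)\|x\|^2\le L\|x\|^2$, and $\frac12\operatorname{dist}^2(Bx,Q)$ is exactly (8). Every point of $\bigcap_jK_j$ solves (15). ∎
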